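# Uniform Linear Convergence of the Block Jacobi Method for Definite Matrix Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper studies the block Jacobi method for $Ax=\lambda Bx$, where the Hermitian matrices $A$, $B$ have a positive definite real linear combination. We assume a generalized serial pivot strategy and a lower bound on a scale-invariant cosine of the transformations. A column permutation can always enforce such a bound. For every positive definite combination $C$ and every kernel algorithm, the quantity $c_{11}\cdots c_{nn}/\det C-1$ then drops by a fixed factor in every three cycles. If $B$ is positive definite, the normalized iterates converge to $(\Lambda,I)$, up to the order inside the diagonal blocks. They reach accuracy $\varepsilon$ in $O(\log\kappa+\log(1/\varepsilon))$ cycles, where $\kappa$ is the scaled condition number of $B$ and the constant depends only on the order and the cosine bound. An example shows that both terms are needed. If $A$ and $B$ are both positive definite, the convergence is ultimately quadratic, provided that no eigenvalue is split between two blocks. For such pairs we also bound the number of steps and the relative eigenvalue errors under small rounding errors, assuming an accurate kernel.

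**Keywords** generalized eigenvalue problem · definite pair · block Jacobi method · global convergence · rate of convergence

**Mathematics Subject Classification (2000)** 65F15

## 1 Introduction

This paper asks how fast the block Jacobi method solves the problem

$$Ax=\lambda Bx,\qquad x\neq0,$$

from an arbitrary start. Here $A$ and $B$ are Hermitian matrices of order $n$ that form a definite pair. The main special case is the positive definite generalized eigenvalue problem (PGEP), in which $B$ is positive definite.

Block Jacobi methods spend most of their time in matrix multiplication, so they suit parallel machines [16]. For the standard eigenvalue problem, their global convergence theory grew from the element-wise results of Forsythe and Henrici [7] and Henrici and Zimmermann [14]. Drmač [5] introduced block transformations with uniformly bounded cosines. Hari and Begović Kovač [13], [1] introduced the generalized serial strategies. They proved that the off-norm of a Hermitian matrix drops by a fixed factor within a number of cycles that depends on the ordering. The de Rijk strategy is treated in [12].

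Less is known for matrix pairs. The element-wise Hari–Zimmermann (HZ) and Cholesky–Jacobi (CJ) methods are globally convergent [9], [10]. So is the block $J$-Jacobi method, in the sense of convergence to diagonal form; there $B$ is a signature matrix [13], [1]. The closest result to ours is Hari's theorem [11, Theorem 3.7]. It states that the real block method for the PGEP converges to diagonal form under every generalized serial strategy, provided that

$$\liminf_{k\to\infty}\sigma_{\min}\big(Z^{(k)}_{i(k)i(k)}\big)>0, \tag{1.1}$$

and that the iterates converge if the kernel algorithm is an HZ or CJ method. The proof shows that the transformations are orthogonal in the limit and then uses the theory from [8], [13]. It gives no rate and no bound on the number of steps.

We keep the generalized serial strategies and a cosine condition, and strengthen that theorem as follows.

1. We prove a contraction inequality with an explicit factor. It holds from the first step, for every real or complex definite pair and every kernel algorithm (Theorem 3.6). It is invariant under diagonal scaling and involves no eigenvalue gaps.
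2. For the PGEP, we bound the distance of the iterates from their limit, for any kernel and any multiplicities, up to the order inside the diagonal blocks (Corollary 3.7). The resulting number of cycles has the best possible order in the condition number and the tolerance (Example 3.9).
3. For positive definite $A$ and $B$, we prove quadratic convergence when no eigenvalue is split between blocks. For such pairs we also prove termination with small relative errors in finite precision, assuming an accurate kernel and sufficient precision (Theorem 4.1).

Complex pairs, quadratic convergence and relative accuracy are the three problems left open in [11]. We settle the first, and the other two under the restrictions just stated. Element-wise results on the last two are in [18] and [15].

The monotonicity of the scaled determinant is known and is used in [3], [9], [11]. Detherage and Shah [4] obtain linear rates in expectation from scale-invariant potentials, under random pivoting. Our contribution is a deterministic lower bound on the growth of the determinant, valid far from the limit. It appears to be new even for $B=I$, where it bounds the number of cycles needed to meet the relative stopping criterion of [3] independently of the grading of $A$.

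The paper has five sections. Section 2 defines the method, the cosine condition and the strategies. Section 3 contains the convergence proofs, and Section 4 treats rounding errors. Section 5 lists what remains open.

## 2 Block Jacobi Methods for Definite Pairs

A pair $(A,B)$ of Hermitian matrices is *definite* if $\alpha A+\beta B$ is positive definite for some real $\alpha,\beta$. We call each such combination a *positive member* of the pair. Real symmetric pairs with real transformations are included throughout.

All matrices are partitioned according to $\pi=(n_1,\dots,n_m)$, where $m\ge2$ and $n_1+\dots+n_m=n$. An *elementary block matrix* $Z$ with *pivot pair* $(i,j)$, $i<j$, is a nonsingular matrix that differs from the identity only in its *pivot submatrix*

$$\hat Z=\begin{bmatrix}Z_{ii}&Z_{ij}\\ Z_{ji}&Z_{jj}\end{bmatrix}.$$

For any matrix, a hat denotes this principal submatrix, and the $(i,j)$ block is called the *pivot block*.

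The method starts with a block-diagonal congruence that turns $(A,B)$ into a pair $(A^{(0)},B^{(0)})$ whose diagonal blocks are diagonal. It continues with

$$A^{(k+1)}=Z_k^*A^{(k)}Z_k,\qquad B^{(k+1)}=Z_k^*B^{(k)}Z_k,\qquad k\ge0. \tag{2.1}$$

Here $Z_k$ is an elementary block matrix with pivot pair $(i(k),j(k))$ such that $\hat Z_k^*\hat A^{(k)}\hat Z_k$ and $\hat Z_k^*\hat B^{(k)}\hat Z_k$ are diagonal. It exists because a principal subpair of a definite pair is definite. Any rule that supplies $\hat Z_k$ is a *kernel algorithm*. The diagonal blocks stay diagonal in all steps.

For $C=\alpha A+\beta B$ we write $C^{(k)}=\alpha A^{(k)}+\beta B^{(k)}$. If $B$ is positive definite and every $B^{(k)}$ has unit diagonal, we call the method *normalized*. This is the method of [11].

Condition (1.1) depends on the normalization. We use instead the number

$$\omega(\hat Z)=\frac{|\det Z_{ii}\,\det Z_{jj}|}{|\det\hat Z|}.$$

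It does not change when $\hat Z$ is multiplied on either side by a nonsingular block-diagonal matrix. Jacobi's identity for complementary minors gives

$$\omega(\hat Z)=|\det Z_{ii}\,\det(\hat Z^{-1})_{ii}|=\omega(\hat Z^{-1}). \tag{2.2}$$

Our *cosine condition* is $\omega(\hat Z_k)\ge\omega$ with a constant $0<\omega\le1$. A plane rotation through $\theta$ has $\omega(\hat Z)=\cos^2\theta$. A transformation $\left[\begin{smallmatrix}1&\alpha\\ \beta&1\end{smallmatrix}\right]$ of Falk–Langemeyer type [6] with $|\alpha\beta|\le1$ has $\omega(\hat Z)\ge\frac12$.

The next lemma shows that the condition can always be enforced. It extends the pivoted QR constructions of [5] and [11, Lemma 3.4] from (nearly) orthogonal matrices to all nonsingular ones.

**Lemma 2.1** *Let $\hat Z$ be nonsingular of order $n'=n_i+n_j$. A permutation matrix $\Pi$ with $\omega(\hat Z\Pi)\ge\binom{n'}{n_i}^{-1}$ can be found in $O(n'^3)$ operations.*

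*Proof* Let $P$ be the product of the first $n_i$ columns of $\hat Z^{-1}$ and the first $n_i$ rows of $\hat Z$. Then $P^2=P$ and $\operatorname{tr}P=n_i$. If $\Pi$ moves a set $\mathcal J$ of $n_i$ columns to the front, then (2.2) gives $\omega(\hat Z\Pi)=|\det P(\mathcal J,\mathcal J)|$.

Apply $n_i$ steps of Gaussian elimination to $P$, always pivoting on a diagonal entry of largest modulus. A step replaces $P$ by $P-P(:,s)P(s,:)/p_{ss}$. This matrix is again idempotent, its row and column $s$ vanish, and its trace is smaller by one. After $t$ steps the trace is $n_i-t$ and at most $n'-t$ diagonal entries are nonzero. So the next pivot has modulus at least $(n_i-t)/(n'-t)$. The product of the pivots is $\det P(\mathcal J,\mathcal J)$, where $\mathcal J$ is the set of their positions. □

### 2.1 Pivot Strategies

Let $M=m(m-1)/2$ and $L=3M$. An *ordering* lists each of the $M$ pivot pairs once. A cyclic strategy repeats an ordering, and one repetition is a *cycle*. Consider the orderings

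$$(1,2),\ (\tau_3(1),3),(\tau_3(2),3),\ \dots,\ (\tau_m(1),m),\dots,(\tau_m(m-1),m), \tag{2.3}$$

where $\tau_j$ permutes $1,\dots,j-1$. We call an ordering *basic* if it arises from (2.3) by renumbering the blocks and possibly reversing the list.

An *admissible transposition* exchanges two adjacent pairs that have no common index. Two orderings are *weakly equivalent* if they are linked by admissible transpositions and cyclic shifts [17]. An ordering, and its cyclic strategy, is *generalized serial* if it is weakly equivalent to a basic ordering. This is the class from [13], [1], [11]. Indeed, the row-wise orderings used there arise from (2.3) by the renumbering $r\mapsto m+1-r$, and renumbering commutes with weak equivalence.

**Lemma 2.2** *Any $L$ consecutive pivot pairs of a generalized serial strategy can be rearranged by admissible transpositions so that some $M$ consecutive pairs form a basic ordering.*

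*Proof* The $L$ pairs are three copies of an ordering $\mathcal O$ that is weakly equivalent to a basic ordering $\mathcal O'$. Repeat both orderings infinitely in both directions, and let $(p,t)$ be the occurrence of the pair $p$ in copy $t\in\mathbb Z$.

There is an integer function $s$ such that the map $(p,t)\mapsto(p,t+s(p))$, from the sequence of $\mathcal O'$ to that of $\mathcal O$, preserves the order of any two occurrences with a common index. For an admissible transposition, take $s=0$. For a shift, take $s=1$ on the pairs moved to the end and $s=0$ elsewhere. Along a chain of such operations, these functions add.

Let $p$ and $p'$ have a common index, with $p$ first in $\mathcal O'$. Then $(p',0)$ lies between $(p,0)$ and $(p,1)$, so $s(p)\le s(p')\le s(p)+1$. Any two disjoint pairs share an index with a common third pair. Hence the values of $s$ differ by at most two, and we may assume that they lie in $\{0,1,2\}$.

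Now arrange copies $0,1,2$ of $\mathcal O$ in the order of their preimages. Only disjoint pairs change their relative order, so admissible transpositions suffice. Copy $0$ of $\mathcal O'$ appears in consecutive positions. □

## 3 The Global Convergence

The *off-norm* of a matrix is $S(X)=\|X-\operatorname{diag}(X)\|_F$. For a positive definite $C$ with $D=\operatorname{diag}(C)$, put

$$C_S=D^{-1/2}CD^{-1/2},\qquad \Theta(C)=\frac1{\det C_S}-1=\frac{c_{11}\cdots c_{nn}}{\det C}-1 .$$

We have $1\le1+\Theta(C)\le\kappa_2(C_S)^n$, where $\kappa_2$ is the spectral condition number. Hadamard's inequality, applied to the diagonal blocks, gives $\Theta(C^{(0)})\le\Theta(C)$. Unless stated otherwise, $K$ denotes a constant that depends only on $n$ and $\omega$ and may change between occurrences.

**Lemma 3.1** *Let $X$ be positive definite with unit diagonal, and let $d=\det X$. Then*

$$1-d\le S^2(X)\le4\,\Theta(X),\qquad S^2(X)\le2n^2(1-d),\qquad\lambda_{\min}(X)\ge d/3 .$$

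*Proof* Write the eigenvalues as $1+x_t$, and let $S=S(X)$. Then $\sum x_t=0$ and $\sum x_t^2=S^2$. Hence $-\log d=\sum x_t^2\varphi(x_t)$, where

$$\varphi(x)=\frac{x-\log(1+x)}{x^2}=\int_0^1\frac{\tau\,d\tau}{1+\tau x}$$

is decreasing. From $x_t\le S$ we get $1/d\ge\exp(S)/(1+S)\ge1+S^2/4$. The last step follows from the Taylor polynomial of degree four. If $S<1$, then $x_t\ge-S$ gives $d\ge(1-S)\exp(S)\ge1-S^2$. For $S\ge1$ this bound is trivial.

The second assertion follows from the first if $d\ge\frac12$, and from $S\le n$ otherwise. Finally, the product of the $n-1$ largest eigenvalues is at most $(n/(n-1))^{n-1}<3$. □

Fix a positive member $C$, and set

$$D_k=\operatorname{diag}(C^{(k)}),\qquad X_k=C^{(k)}_S,\qquad W_k=D_k^{1/2}Z_kD_{k+1}^{-1/2}. \tag{3.1}$$

Then $W_k$ is an elementary block matrix with $\omega(\hat W_k)=\omega(\hat Z_k)$, and

$$X_{k+1}=W_k^*X_kW_k,\qquad \hat X_k=\begin{bmatrix}I&F_k\\F_k^*&I\end{bmatrix},\qquad\hat W_k^*\hat X_k\hat W_k=I .$$

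Let $f_k=\|F_k\|_F$ and $\delta_k=\det\hat X_k=\prod_t(1-\sigma_t^2(F_k))$. As in [11, Lemma 3.3], taking determinants gives

$$1+\Theta(X_{k+1})=\delta_k\,(1+\Theta(X_k)),\qquad 1-f_k^2\le\delta_k\le\exp(-f_k^2). \tag{3.2}$$

So $\Theta$ never increases. To obtain a rate, we show in three lemmas that $L$ consecutive pivot blocks cannot all be small compared with $S(X_k)$.

**Lemma 3.2** *If $f_k\le\frac12$ and $\omega(\hat Z_k)\ge\omega$, then all singular values of the diagonal blocks of $\hat W_k$ and $\hat W_k^{-1}$ are at least $\omega/2$.*

*Proof* We omit $k$. We have $|\det\hat W|=\delta^{-1/2}$ and $\hat W\hat W^*=\hat X^{-1}$. The diagonal blocks of $\hat X^{-1}$ are $(I-FF^*)^{-1}$ and $(I-F^*F)^{-1}$. Hence

$$(I-FF^*)^{1/2}W_{ii}\qquad\text{and}\qquad(I-F^*F)^{1/2}W_{jj}$$

are contractions. The product of their determinants has modulus at least $\omega\sqrt\delta$. Therefore all their singular values are at least $\omega\sqrt\delta$, and the same holds for $W_{ii}$ and $W_{jj}$.

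Since $\hat W^{-*}\hat W^{-1}=\hat X$, the diagonal blocks of $\hat W^{-1}$ are contractions too. By (2.2), the product of their determinants has modulus at least $\omega\sqrt\delta$. Finally, $\delta\ge\frac34$. □

In the next two lemmas, $W_0,\dots,W_{L-1}$ are any elementary block matrices that satisfy the following assumptions.

**(A1)** Their pivot pairs are consecutive pairs of a generalized serial strategy.

**(A2)** All singular values of the diagonal blocks of $\hat W_k$ and $\hat W_k^{-1}$ are at least $\sigma$, where $0<\sigma\le1$.

We write $\nu=(m-1)(m-2)/2$. The column-by-column induction below follows the pattern of [14], [5], [13], but it does not need unitary transformations.

**Lemma 3.3** *Assume (A1), (A2) and*

$$\prod_{k=0}^{L-1}\max\big\{\|W_k\|_2^2,\ \|W_k^{-1}\|_2^2\big\}\le2. \tag{3.3}$$

*Let $G_0$ be Hermitian and $G_{k+1}=W_k^*G_kW_k$. Suppose that in each step the pivot submatrix has Frobenius norm at most $\eta$, both before and after the step. Then $\|G_0\|_F\le2\cdot7^{m-1}\sigma^{-\nu}\eta$.*

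*Proof* Each factor in (3.3) is at least one. So any product $T$ of some of the $W_k$ satisfies $\|T^{\pm1}\|_2^2\le2$.

Two steps with disjoint pivot pairs commute, and neither changes the pivot submatrix of the other. By Lemma 2.2 we may therefore assume that $M$ consecutive steps form a basic ordering. The hypotheses are preserved if we renumber the blocks, or if we run the steps backwards using $W_k^{-1}$. So we may assume that these steps have the form (2.3).

Call the steps with second index $j$ *stage $j$*. Let $a_j$ be the Frobenius norm of the leading $j\times j$ block submatrix at the end of that stage. Then $a_2\le\eta$ and $\|G_0\|_F\le2a_m$.

Let $j\ge3$, and let $H$ be the matrix at the start of stage $j$. Let $T$ be the product of the first $l\le j-2$ transformations of the stage, and let $(r,j)$ be the next pivot pair. Block column $r$ of $T$ is that of the identity. Block column $j$ vanishes below $T_{jj}$, and $T_{jj}$ is the product of the $(j,j)$ blocks of the $l$ factors. The next pivot block is thus

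$$(T^*HT)_{rj}=H_{rj}T_{jj}+H_{r,1:j-1}\,T_{1:j-1,j}.$$

Its norm is at most $\eta/\sqrt2$, and $\sigma_{\min}(T_{jj})\ge\sigma^{j-2}$. Hence

$$\|H_{rj}\|_F\le\sigma^{-(j-2)}\big(\eta/\sqrt2+\sqrt2\,\|H_{r,1:j-1}\|_F\big).$$

Summing the squares over $r<j$ and using Minkowski's inequality, we obtain

$$\sqrt2\,\|H_{1:j-1,j}\|_F\le\sigma^{-(j-2)}\big(\sqrt{j-1}\,\eta+2a_{j-1}\big).$$

Also $\|H_{jj}\|_F\le\eta$. The stage acts only on the first $j$ block rows and columns, so it at most doubles the norm of the leading submatrix. Therefore

$$a_j\le2\sigma^{-(j-2)}\big(3a_{j-1}+(1+\sqrt{j-1})\,\eta\big).$$

Since $2(1+\sqrt{j-1})\le7^{j-2}$ for $j\ge3$, induction gives $a_j\le7^{j-1}\sigma^{-(j-1)(j-2)/2}\eta$. □

The error terms $E_k$ in the next lemma are needed only in Section 4.

**Lemma 3.4** *Assume (A1) and (A2). Let $X_0,\dots,X_L$ be Hermitian with identity diagonal blocks, and let $X_{k+1}=W_k^*X_kW_k+E_k$. Suppose that each step turns its pivot submatrix into the identity. Let $f_k$ be the Frobenius norm of the pivot block of $X_k$, and let $e_k=\|E_k\|_F$. If $\xi=\sum_{k<L}(f_k+e_k)\le\frac12$, then (3.3) holds and*

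$$S(X_0)\le7^m\sigma^{-\nu}\xi .$$

*Proof* We have $\hat W_k^*\hat X_k\hat W_k=I-\hat E_k$, and the eigenvalues of $\hat X_k$ lie in $[1-f_k,1+f_k]$. Hence $\|W_k^{\pm1}\|_2^2\le[(1-e_k)(1-f_k)]^{-1}$. The product of these bounds is at most $(1-\xi)^{-1}\le2$, which is (3.3).

Let $N_k=X_k-I$. Let $P_k$ retain only the blocks $(i,j)$ and $(j,i)$ of $N_k$, and let $E_k^\circ$ be $E_k$ with its pivot submatrix set to zero. The relation for the pivot submatrices gives

$$N_{k+1}=W_k^*(N_k-P_k)W_k+E_k^\circ .$$

Define $G_0=N_0$ and $G_{k+1}=W_k^*G_kW_k$. By (3.3),

$$\|N_k-G_k\|_F\le2\sum_{l<k}(\sqrt2f_l+e_l).$$

The pivot submatrix of step $k$ has norm $\sqrt2f_k$ in $N_k$ and vanishes in $N_{k+1}$. So Lemma 3.3 applies with $\eta=3\xi$. □

It remains to control the diagonal. Suppose that $A$ and $B$ are both positive definite, and put

$$\varepsilon_k=S(A^{(k)}_S)+S(B^{(k)}_S).$$

Let $\rho^{(k)}$ be the vector of the quotients $a^{(k)}_{tt}/b^{(k)}_{tt}$, sorted nonincreasingly *inside each block*. The following estimate involves no eigenvalue gaps. Its submatrix argument is familiar from spectral variation theory [2].

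**Lemma 3.5** *Let $A$ and $B$ be positive definite. If $\varepsilon_k\le\frac12$ and $\omega(\hat Z_k)\ge\omega$, then*

$$\max_t\big|\log\big(\rho_t^{(k+1)}/\rho_t^{(k)}\big)\big|\le3\varepsilon_k/\omega .$$

*Proof* Let $I+N_A$ and $I+N_B$ be the pivot submatrices of $A_S^{(k)}$ and $B_S^{(k)}$. Let $W=(w_{rs})$ and $V=(v_{rs})$ be the matrices $\hat W_k$ from (3.1) for $C=A$ and $C=B$. Their spectral norms are at most $\sqrt2$. Hence the matrix $R$ with entries

$$R_{rs}=|(N_AW)_{rs}|+|(N_BV)_{rs}|$$

satisfies $\|R\|_F\le\sqrt2\,\varepsilon_k$.

Fix a position $(r,s)$. Let $x^2$, $x>0$, be the old quotient at position $r$ divided by the new quotient at position $s$. By (3.1),

$$w_{rs}=xv_{rs},\qquad (W^{-*})_{rs}=x^{-1}(V^{-*})_{rs}.$$

Since $W^{-*}=(I+N_A)W$ and $V^{-*}=(I+N_B)V$, it follows that

$$(x-x^{-1})v_{rs}=x^{-1}(N_BV)_{rs}-(N_AW)_{rs}.$$

Using the symmetry between $A$ and $B$ for the case $x<1$, we obtain

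$$(x-x^{-1})|v_{rs}|\le R_{rs}\ \ \text{if }x>1,\qquad(x^{-1}-x)|w_{rs}|\le R_{rs}\ \ \text{if }x<1. \tag{3.4}$$

Suppose that in block $i$ the $t$th largest old quotient is $\exp(d)$ times the $t$th largest new one, with $d>0$. In $V_{ii}$, select the rows of the $t$ largest old quotients and the columns of the $n_i-t+1$ smallest new ones. On this submatrix $x-x^{-1}\ge2\sinh(d/2)\ge d$, so its norm is at most $\sqrt2\,\varepsilon_k/d$. Setting it to zero makes $V_{ii}$ singular. Lemma 3.2 gives $\omega/2\le\sqrt2\,\varepsilon_k/d$, and so $d\le3\varepsilon_k/\omega$.

The opposite inequality follows by exchanging $A$ and $B$. Block $j$ is treated in the same way. □

We shall also use a consequence of the Courant–Fischer theorem. A positive definite $C$ with diagonal $D$ satisfies $(1-S(C_S))D\preceq C\preceq(1+S(C_S))D$. Let $\lambda_{[t]}$ be the $t$th largest eigenvalue of $(A^{(k)},B^{(k)})$, and $\rho^{(k)}_{[t]}$ the $t$th largest of all $n$ quotients. Then

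$$\big|\log\big(\rho^{(k)}_{[t]}/\lambda_{[t]}\big)\big|\le2\varepsilon_k\qquad\text{if }\varepsilon_k\le\tfrac12. \tag{3.5}$$

We are ready for the main theorem.

**Theorem 3.6** *Apply the block Jacobi method to a definite pair $(A,B)$, with a generalized serial strategy and any kernel algorithm. Suppose that $\omega(\hat Z_k)\ge\omega$ for all $k$, where $0<\omega\le1$, and let*

$$q=1-\frac{(\omega/2)^{(m-1)(m-2)}}{6M\cdot49^m}.$$

**(i)** *For every positive member $C$ and every $k\ge0$,*

$$\Theta(C^{(k+3M)})\le q\,\Theta(C^{(k)}),\qquad S^2(C_S^{(k)})\le4\,q^{\lfloor k/(3M)\rfloor}\,\Theta(C).$$

**(ii)** *If $A$ and $B$ are positive definite, then $\rho^{(k)}$ converges to a vector $\lambda$ that lists the eigenvalues of $(A,B)$ with their multiplicities. Whenever $\varepsilon_k\le\frac16$,*

$$\max_t\big|\log\big(\rho^{(k)}_t/\lambda_t\big)\big|\le\frac{18L}{\omega(1-q)}\,\varepsilon_k .$$

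**(iii)** *In case (ii), let $\gamma$ be the minimum of $|\lambda_s-\lambda_t|/\max\{\lambda_s,\lambda_t\}$ over positions $s,t$ in different blocks. If $\gamma>0$, then $\varepsilon_{k+M}\le K\varepsilon_k^2/\gamma$ whenever $\varepsilon_k\le\gamma/K$.*

*Proof* (i) Let $\Gamma=7^m(2/\omega)^\nu$, so that $1-q=1/(2L\Gamma^2)$. Put $y=1-\det X_k$ and $\xi=f_k+\dots+f_{k+L-1}$.

If $\xi\le\frac12$, then Lemmas 3.1, 3.2 and 3.4 give $y\le S^2(X_k)\le\Gamma^2\xi^2$. If $\xi>\frac12$, then $y<1<\Gamma^2\xi^2$. In both cases

$$\sum_{l=k}^{k+L-1}f_l^2\ge\frac{\xi^2}{L}\ge2(1-q)y .$$

Now use (3.2) and the inequality $\exp(-2x)\le1-x$ for $0\le x\le\frac12$. We obtain

$$1+\Theta(X_{k+L})\le\big(1-(1-q)y\big)\big(1+\Theta(X_k)\big)=1+q\,\Theta(X_k),$$

because $y\,(1+\Theta(X_k))=\Theta(X_k)$. The second inequality in (i) follows from Lemma 3.1 and the monotonicity of $\Theta$.

(ii) By (i), $\varepsilon_k\to0$. Let $\varepsilon_k\le\frac16$. Lemma 3.1 gives $\Theta(C^{(k)})\le2S^2(C_S^{(k)})$ for $C=A$ and $C=B$. Together with (i), this yields

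$$\varepsilon_l\le3\,q^{\lfloor(l-k)/L\rfloor/2}\,\varepsilon_k\le\tfrac12,\qquad l\ge k. \tag{3.6}$$

Hence $\sum_{l\ge k}\varepsilon_l\le6L\varepsilon_k/(1-q)$. By Lemma 3.5, each $\log\rho_t^{(l)}$ is a Cauchy sequence and the stated bound holds. Relation (3.5) identifies the limit.

(iii) Consider a step $l\ge k$. By (ii) and (3.6), the sorted quotients before and after it are within relative distance $K\varepsilon_k$ of their limits. Let $(r,s)$ be a position in an off-diagonal block of $W$ or $V$, in the notation of Lemma 3.5. If $\varepsilon_k/\gamma$ is small enough, then $1-\min\{x^2,x^{-2}\}\ge\gamma/2$. So (3.4) and $w_{rs}=xv_{rs}$ give

$$\max\{|v_{rs}|,|w_{rs}|\}\le2R_{rs}/\gamma .$$

Thus the off-diagonal blocks of $W$ and $V$ have norm at most $K\varepsilon_k/\gamma$.

The step replaces a block $X_{ri}$ of the scaled $A$, with $r\notin\{i,j\}$, by $X_{ri}W_{ii}+X_{rj}W_{ji}$. The new block has norm at most $\sqrt2\,\|X_{ri}\|_F+K\varepsilon_k^2/\gamma$. The same holds for $X_{rj}$ and for the scaled $B$. During $M$ steps every off-diagonal block is annihilated once and then updated fewer than $M$ times. This proves (iii). □

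We now return to the setting of [11].

**Corollary 3.7** *Let $B$ be positive definite, and let $\mu>0$ be the spectral radius of $(A,B)$. Apply the normalized method with a generalized serial strategy and any kernel algorithm. Let $0<\sigma\le1$, and suppose that in each step*

$$\sigma_{\min}\big((Z_k)_{i(k)i(k)}\big)\ge\sigma\qquad\text{or}\qquad\omega(\hat Z_k)\ge\sigma .$$

*Let $\Lambda_k$ be the diagonal part of $A^{(k)}$, sorted inside each block. Then there is a diagonal matrix $\Lambda$ of the eigenvalues of $(A,B)$ such that*

$$\|B^{(k)}-I\|_F+\frac{S(A^{(k)})+\|\Lambda_k-\Lambda\|_F}{\mu}\le\frac{K\exp(-k/K)}{\sqrt{\det B_S}},\qquad k\ge0, \tag{3.7}$$

*where $K$ depends only on $n$ and $\sigma$. In particular, the left side is at most $\varepsilon<1$ after $K\big(1+\log\kappa_2(B_S)+\log(1/\varepsilon)\big)$ cycles.*

*Proof* Use (3.1) with $C=B$, and put $\omega=(\sigma^2/2)^n$. Call a step *exceptional* if $\|F_k\|_2>\sigma/4$.

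In any other step, $\|\hat Z_k\|_2^2\le\frac43$, and $\hat Z_k^{-1}=\hat Z_k^*\hat B^{(k)}$ has the diagonal block $Z_{ii}^*+Z_{ji}^*F_k^*$. If $\sigma_{\min}(Z_{ii})\ge\sigma$, the singular values of this block are at least $\sigma/2$. By (2.2), either hypothesis thus gives $\omega(\hat Z_k)\ge\omega$.

In an exceptional step, $\delta_k<1-\sigma^2/16$. By (3.2), such a step multiplies $\Theta(B^{(k)})$ by at most $1-\sigma^2/16$, and it can occur only while $\Theta(B^{(k)})>\sigma^2/16$. The proof of Theorem 3.6(i) uses the cosine condition only in the $L$ steps concerned. Therefore

$$\Theta(B^{(k+L)})\le q_1\Theta(B^{(k)}),\qquad q_1=\max\{q,\,1-\sigma^2/16\},\qquad k\ge0 .$$

Let $k_1$ be the first index with $\Theta(B^{(k_1)})\le\sigma^2/16$. Then $q_1^{-k_1/L}\le K/\det B_S$, and no step from $k_1$ on is exceptional.

Let $C=A+2\mu B$. Since $\mu B^{(k)}\preceq C^{(k)}\preceq3\mu B^{(k)}$, we have

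$$1+\Theta(C^{(k_1)})\le3^n\big(1+\Theta(B^{(k_1)})\big)\le K .$$

Apply Theorem 3.6 to the pair $(C,B)$, starting at step $k_1$. For this pair,

$$\varepsilon_k\le Kq_1^{(k-k_1)/(2L)}\le K\,q_1^{k/(2L)}/\sqrt{\det B_S},\qquad k\ge k_1 .$$

The diagonal entries of $C^{(k)}$ lie in $[\mu,3\mu]$. So if $k\ge k_1$ and $\varepsilon_k\le\frac16$, part (ii) bounds the left side of (3.7) by $K\varepsilon_k$.

For all other $k$ we have $q_1^{k/(2L)}/\sqrt{\det B_S}\ge1/K$. The left side of (3.7) is then at most $K$, because $\|B^{(k)}\|_2\le n$ and $\|A^{(k)}\|_2\le n\mu$. □

**Remark 3.8**

(a) Under (1.1), the corollary applies from some step on. This recovers convergence to diagonal form, now with a geometric rate. Moreover, $A^{(k)}$ itself converges for every kernel that sorts the diagonal inside each block. It also converges whenever $\operatorname{diag}(A^{(k+1)}-A^{(k)})\to0$, since it approaches a finite set. The latter is the property of the HZ and CJ kernels on which [11] relies. Some such proviso is necessary, because a kernel could keep exchanging two entries of one block.

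(b) For a general definite pair, take a positive member $C=\alpha A+\beta B$ and scale the iterates so that $C^{(k)}$ has unit diagonal. Under the cosine condition, the corollary applied to $(\alpha B-\beta A,\,C)$ shows that $A^{(k)}$ and $B^{(k)}$ converge to diagonal matrices, up to the order inside the blocks.

(c) A uniform cosine bound is not needed for convergence to diagonal form. Let $\omega_t$ be the minimum of $1$ and the numbers $\omega(\hat Z_k)$, $tL\le k<(t+1)L$. If $\sum_t\omega_t^{(m-1)(m-2)}=\infty$, the proof of part (i) gives $\Theta(C^{(k)})\to0$ for every positive member $C$.

Apart from the constants, the bounds cannot be improved.

**Example 3.9** Let $m\ge3$, and take any partition and any cyclic strategy. Choose one index in each of three different blocks. The three off-diagonal positions between these indices are visited in a fixed cyclic order. Let $A=B$ be the identity matrix, except for the value $x\in[\frac12,\frac1{\sqrt2})$ at the first two of these positions and their transposes. Then

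$$\Theta(B)=\frac{2x^2}{1-2x^2},\qquad\kappa_2(B)=\frac{1+\sqrt2x}{1-\sqrt2x}\le8\,\Theta(B).$$

In steps that contain none of the three positions, take $Z_k=I$. In the remaining steps, let the position be $(r,s)$ and the third index be $t$, named so that $b_{rt}=0$ and $|b_{rs}|=|b_{st}|=x$. Let $z_r,z_s$ be the coordinate vectors, and put

$$g=\frac{z_s-b_{rs}z_r}{\sqrt{1-x^2}},\qquad\varsigma=\operatorname{sign}b_{rs}.$$

Replace $z_r,z_s$ by the $B$-orthonormal vectors $(z_r-\varsigma g)/\sqrt2$ and $(\varsigma z_r+g)/\sqrt2$. This is a step of the normalized method. Its two nontrivial diagonal entries are at least $1/\sqrt2$, and $\omega(\hat Z_k)\ge\frac12$.

The new matrix has a zero at $(r,s)$, and entries of modulus $x/\sqrt{2(1-x^2)}$ at the other two positions. So the pattern is reproduced and $\Theta$ is exactly halved. Hence

$$\Theta(B^{(lM)})=8^{-l}\,\Theta(B),\qquad l\ge0 .$$

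For these matrices $S^2=2\Theta/(1+\Theta)$. Reaching $S(B^{(lM)})\le\varepsilon\le1$ therefore requires

$$l\ge\log_8\big(\kappa_2(B)/\varepsilon^2\big)-1 .$$

## 4 The Effect of Rounding Errors

Let $A^{(0)}$ and $B^{(0)}$ be positive definite, with diagonal blocks that are diagonal. For $C=A$ and $C=B$, we model the computed iterates by

$$C^{(k+1)}=Z_k^*C^{(k)}Z_k+\Delta_k. \tag{4.1}$$

The Hermitian matrix $\Delta_k$ depends on $C$ and vanishes outside the pivot block rows and columns. The new pivot submatrix is diagonal with positive diagonal entries. In the notation (3.1), we assume that

$$E_k=D_{k+1}^{-1/2}\Delta_kD_{k+1}^{-1/2}\qquad\text{satisfies}\qquad e_k=\|E_k\|_F\le\frac{u}{\lambda_{\min}(\hat X_k)}, \tag{4.2}$$

as long as $C^{(k)}$ is positive definite.

On the pivot submatrix, (4.2) is an assumption on the kernel. It allows the scaled residual to grow with the scaled condition number of the pivot submatrix. Outside the pivot submatrix, (4.2) follows from the componentwise error bound for ordinary matrix multiplication, barring underflow and overflow. Indeed, that bound is invariant under diagonal scaling, the entries of $X_k$ have modulus at most one, and $\|\hat W_k\|_2^2\le2/\lambda_{\min}(\hat X_k)$ when $\|\hat E_k\|_2\le1$. There $u$ can be taken as the unit roundoff times a function of $n$.

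**Theorem 4.1** *Consider the process (4.1), (4.2) with $u>0$, a generalized serial strategy, and $\omega(\hat Z_k)\ge\omega$ for all $k$. Put*

$$h=\frac1{\det A^{(0)}_S}+\frac1{\det B^{(0)}_S}.$$

*There are constants $K_1,K_2$, depending only on $n$ and $\omega$, such that the following holds if $K_1uh\le1$. All iterates are positive definite. The test $\varepsilon_k\le K_1u$ is first met at a step $k_*\le K_2\log(1/u)$. The eigenvalues $\lambda_{[t]}$ of $(A^{(0)},B^{(0)})$ satisfy*

$$\big|\log\big(\rho^{(k_*)}_{[t]}/\lambda_{[t]}\big)\big|\le K_2\,u\,\big(h+\log(1/u)\big),\qquad1\le t\le n .$$

*Proof* Fix $C=A$ or $C=B$. Write $\Theta_k=\Theta(X_k)$, $h_k=1+\Theta_k$ and $y_k=1-1/h_k$, so that $h_ky_k=\Theta_k$. Let $c\in(0,1)$ be a small number that will depend only on $n$ and $\omega$. Until $c$ is fixed, the constants $K$ do not depend on it.

*One step.* Let $X_k$ be positive definite and $uh_k\le c$. Fischer's inequality gives $\delta_k\ge1/h_k$. Also $\delta_k\le1-\|F_k\|_2^2\le2\lambda_{\min}(\hat X_k)$. Hence $e_k\le2u/\delta_k\le2c\le\frac12$.

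Let $J$ be the elementary block matrix with pivot submatrix $(I-\hat E_k)^{-1/2}$, and put $\tilde X=JW_k^*X_kW_kJ$. This matrix has unit diagonal and an identity pivot submatrix, so $\det\tilde X=1/(\delta_kh_k)$. By Lemma 3.1,

$$\|\tilde X^{-1}\|_2\le3\delta_kh_k,\qquad S^2(\tilde X)\le2n^2y_k .$$

The matrix $\tilde E=X_{k+1}-\tilde X$ has zero diagonal. Since $\|J^{-1}-I\|_F\le e_k$ and $\|\tilde X\|_2\le n$, we have $\|\tilde E\|_F\le Ke_k$. Thus

$$\|\tilde X^{-1}\|_2\|\tilde E\|_F\le Kuh_k,\qquad\|(W_k^*X_kW_k)^{-1}\|_2\,e_k\le Kuh_k. \tag{4.3}$$

For small $c$ both bounds are at most $\frac12$, so $X_{k+1}$ is positive definite. Because $\operatorname{tr}\tilde E=0$,

$$|\operatorname{tr}(\tilde X^{-1}\tilde E)|=|\operatorname{tr}((\tilde X^{-1}-I)\tilde E)|\le Kuh_k\sqrt{y_k}.$$

Apply $\log(1+x)\ge x-x^2$, valid for $|x|\le\frac12$, to the eigenvalues of $\tilde X^{-1}\tilde E$. This gives

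$$\log h_{k+1}\le\log h_k+\log\delta_k+K\big(uh_k\sqrt{y_k}+u^2h_k^2\big).$$

Now $uh_k=u+uh_ky_k\le u+cy_k$ and $u\sqrt{y_k}\le cy_k+u^2/c$. Therefore

$$\log h_{k+1}\le\log h_k+\log\delta_k+K(cy_k+u^2/c). \tag{4.4}$$

*Three cycles.* Let $uh_k\le c/2$. By (4.4), a step raises $\log h_l$ by at most $Kc$. So for small $c$ we have $h_l\le2h_k$ for $k\le l\le k+L$, and (4.4) applies in all these steps. Since $y_l$ is an increasing $1$-Lipschitz function of $\log h_l$, we also get $y_l\le K(y_k+u^2/c)$. Summing (4.4) yields

$$\log h_{k+L}\le\log h_k-g+K(cy_k+u^2/c),\qquad g=\sum_{l=k}^{k+L-1}f_l^2. \tag{4.5}$$

We claim that $y_k\le K(g+u^2)$. If $\sum f_l>\frac14$, then $g\ge1/(16L)$ and the claim is clear.

Otherwise $e_l\le2u$, so $\xi=\sum(f_l+e_l)\le\frac12$ for small $c$. The first paragraph of the proof of Lemma 3.4, which does not use (A2), gives $\|\hat W_l^{\pm1}\|_2\le\sqrt2$. By (2.2), the product of all singular values of the two diagonal blocks of $\hat W_l^{\pm1}$ is at least $2^{-n/2}\omega$. Each of them is at most $\sqrt2$, so (A2) holds with $\sigma=2^{-n}\omega$. Lemmas 3.1 and 3.4 now give $y_k\le K\xi^2\le K(g+u^2)$, as claimed.

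Insert the claim into (4.5) and fix $c$ small enough. We obtain

$$\log h_{k+L}\le\log h_k-\theta y_k+Ku^2,$$

where $\theta\in(0,1]$ depends only on $n$ and $\omega$. If $K_1$ is large, then $u$ is small, and exponentiation gives

$$\Theta_{k+L}\le(1-\theta/2)\Theta_k+Ku^2(1+\Theta_k)\le(1-\theta/4)\Theta_k+Ku^2 .$$

*Conclusion.* By induction,

$$\Theta_{lL}\le(1-\theta/4)^l\,\Theta_0+Ku^2,\qquad l\ge0 .$$

For large $K_1$ this bound preserves the hypothesis $uh_{lL}\le c/2$. Since $\Theta_0\le1/u$, we have $\Theta_k\le Ku^2$ for both matrices at some $k\le K\log(1/u)$. Then $\varepsilon_k\le Ku$ by Lemma 3.1. Taking $K_1$ at least as large as this constant gives the bound on $k_*$. Moreover, $\sum_{k<k_*}h_k\le K(h+k_*)$.

By the second inequality in (4.3), $C^{(k+1)}$ lies between $(1\mp Kuh_k)Z_k^*C^{(k)}Z_k$ in the positive semidefinite order. By the Courant–Fischer theorem, step $k$ changes the logarithm of each eigenvalue of the pair by at most $Ku$ times the sum of the two values of $h_k$. Add these changes over $k<k_*$, and apply (3.5) at $k_*$, where $\varepsilon_{k_*}\le K_1u\le\frac12$. □

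## 5 Conclusions and Future Work

Under a generalized serial strategy and the cosine condition, the block Jacobi method contracts the measure $\Theta$ of every positive member of a definite pair by a fixed factor in three cycles. For the PGEP, this turns the convergence theorem of [11] into a bound on the number of cycles that holds for every kernel. The bound has the optimal order in the condition number and the tolerance.

Several questions remain. We have not enlarged the class of strategies, which enters the linear convergence proof only through Lemma 3.3. The factor $q$ is a worst-case constant and is very close to one for large $m$. Example 3.9 uses a multiple eigenvalue, and we do not know whether the term $\log\kappa_2(B_S)$ is needed for a fixed simple spectrum. Finally, the error bound in Theorem 4.1 involves scaled determinants, whose reciprocals can be much larger than the scaled condition numbers, and we have not verified (4.2) for particular kernel algorithms.
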